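\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\risk}{risk}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\late}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Envy-Free Allocations Below the Birthday Bound:\\ Random Renaming and Indispensable Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study envy-free allocations of $m$ indivisible items among $n$ agents in the random renaming model of Benad\`e, Halpern, Psomas and Verma. Each agent has a worst-case valuation, to which she applies her own independent, uniformly random permutation of the items. Throughout, $n$ divides $m$. As $n$ grows, known guarantees in this model need $m\in\omega(n^2)$ for order-consistent valuations and $m\in\omega(n^{360})$ for arbitrary ones. The birthday paradox rules out a subquadratic bound that holds for all valuations.

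We show that birthday collisions are essentially the only obstacle as soon as $m$ is nearly linear in $n$. We introduce the notion of an \emph{indispensable} item, and prove that an arbitrary valuation has at most one when $m/n\ge 100\log m$. Our main theorem states that, with probability $1-O(n\log^{14}m/m)$, either two agents have the same indispensable item or an envy-free allocation exists. Hence $m\in\omega(n\log^{14}n)$ items suffice with high probability whenever $o(\sqrt m)$ agents have an indispensable item. This covers, for example, all valuations, monotone or not, in which every item is interchangeable with some other item. With no assumption on the valuations, the same number of items suffices, with high probability, to leave only $o(n)$ agents envious.
\end{abstract}

\section{Introduction}

A set $\M$ of $m$ indivisible items is to be divided among $n$ agents, where agent $i$ evaluates sets of items by a function $v_i:2^\M\to\mathbb R$. A partition $(A_1,\dots,A_n)$ of $\M$ is \emph{envy-free} (EF) if $v_i(A_i)\ge v_i(A_j)$ for all $i$ and $j$. Such a partition may fail to exist, so it is natural to ask how many items make one likely when the valuations are random. For additive valuations with independent item values, under mild distributional assumptions, the answer is linear or nearly linear in $n$ \cite{DGK14,MS20,MS21,BG22}.

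Benad\`e, Halpern, Psomas and Verma \cite{BHPV} extended the question to general set functions through the \emph{random renaming} model. An adversary fixes the valuations, and each agent then permutes the names of the items uniformly at random, independently of the others. The valuation $v(S)=|S|$ shows that one must assume $n\mid m$. Under this assumption, they proved that an EF allocation exists with probability $1-O(1/m)$ for two arbitrary valuations. For $n$ order-consistent valuations, they proved existence with high probability when $m\in\omega(n^2)$. Manurangsi \cite{Man26} recently handled $n\ge3$ arbitrary valuations, with failure probability $O(n^2/m^{1/180})$.

No guarantee for all valuations can go below $n^2$ items. If each agent cares about a single item and $m\in O(n^2)$, then with constant probability two agents want the same one \cite{BHPV}. This example is very special, however. It does not tell us whether complements, substitutes or non-monotonicity create further obstacles when $m$ is between $n$ and $n^2$. The aim of this paper is to answer that question.

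\subsection{Our Contribution}

We assume throughout that $n\mid m$ and $m/n\ge100\log m$, and we write
\[
\eps=\frac{n\log^{14}m}{m}.
\]
This quantity tends to zero when $m\in\omega(n\log^{14}n)$.

\paragraph{Indispensable items.}
Suppose that an agent receives a bundle of $m/n$ items, and the rest are split evenly at random among the others. We call the bundle \emph{acceptable} if the expected number of agents she envies is at most $3/n$. An item is \emph{indispensable} if the acceptable bundles that avoid it make up less than an $m^{-60}$ fraction of all bundles. For given $n$ and $m$, this is a property of a single valuation.

In Section~\ref{sec:indisp} we show that every valuation has at most one indispensable item, and that many have none. In particular, there is none if no item is fixed by all symmetries of the valuation. There is also none if the valuation is order-consistent and its two best items are interchangeable, or if it is additive and its largest values are comparable (Proposition~\ref{prop:none}).

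\paragraph{EF allocations with a nearly linear number of items.}
Our main result, Theorem~\ref{thm:main}, holds for arbitrary valuations. With probability $1-O(\eps)$, either two agents have the same indispensable item after renaming, or an EF allocation exists. Thus, if $t$ agents have an indispensable item,
\[
\Pr[\text{an EF allocation exists}]\ \ge\ \prod_{j=0}^{t-1}\Big(1-\frac jm\Big)-O(\eps).
\]
For every $t$ (and $n\ge4$), this bound is attained up to the error term. When $t\in o(\sqrt m)$, and in particular for the classes above, $m\in\omega(n\log^{14}n)$ items suffice. This is within a polylogarithmic factor of the trivial requirement $m\ge n$.

The theorem has two consequences that need no information about $t$. First, $m\in\omega(n\log^{14}n)$ items always suffice, with high probability, to leave only $o(n)$ agents envious. Second, the failure probability is always at most $\binom n2/m+O(\eps)$, so the condition $m\in\omega(n^{360})$ of \cite{Man26} can be replaced by the optimal $m\in\omega(n^2)$. Our results concern the existence of EF allocations. They do not give a polynomial-time algorithm, or the stronger SD-envy-freeness obtained in \cite{BHPV} for order-consistent valuations.

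\paragraph{Proof overview.}
Each agent draws up a shortlist of $O(\log^2m)$ items. Even if she is denied one of them, other than her indispensable item, she can take a small \emph{core} from the list that has many well-spread completions to an acceptable bundle. The shortlists typically overlap in a forest, and rooting the forest denies each agent at most one item.

The agents then complete their cores one at a time. A martingale argument shows that each of them finds many completions, as long as $\Theta(\log^3m)$ bundles' worth of items remain. The last $\Theta(\log^3m)$ agents are served jointly, by a spectral argument. Finally, we show that from each agent's viewpoint the other bundles are random enough that she is unlikely to envy them.

\subsection{Related Work}

For additive valuations with random item values, Dickerson et al.\ \cite{DGK14} showed that $m\in\Omega(n\log n)$ items suffice. Manurangsi and Suksompong improved this to $m\ge2n$ when $n\mid m$ \cite{MS20}, and to $m\in\Omega(n\log n/\log\log n)$ in general \cite{MS21}. Bai and G\"olz \cite{BG22} allowed the distributions to depend on the agent. In their settings these bounds are sharper than ours, but they rely on additivity and on regularity of the distributions.

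The closest works are \cite{BHPV} and \cite{Man26}. From the former we take the model, and the observation that the picks of other agents look uniformly random to a given agent. From the latter we take the idea of aiming for a top fraction of the bundles and excluding envy through the expansion of the Kneser graph; we use one of its lemmas directly. The proof in \cite{Man26} is a second moment computation over allocations whose bundles intersect in about $m/n^2$ items, so it does not reach the subquadratic range.

Several of our tools come from combinatorics. Passing to a homogeneous link is a standard step in the spread approximation method of Kupavskii and Zakharov \cite{KZ24}. Claim~\ref{cl:sample} is a counting analogue, for dense families, of the spread lemma of Alweiss et al.\ \cite{ALWZ21}. Its proof borrows the control of all links from Kim and Vu \cite{KV00}, and the combination of random deletions and entropy from Johansson et al.\ \cite{JKV08}. Claim~\ref{cl:mix} follows the approach to product mixing of Gowers \cite{Gow08} and Eberhard \cite{Ebe16}, together with the usual proof of the level-$d$ inequality \cite{OD14}. Resolving collisions by orienting a sparse random graph is the idea behind cuckoo hashing \cite{PR04}.

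\section{Preliminaries}

There are $n\ge2$ agents, and $q=m/n$ is an integer with $q\ge100\log m$. Logarithms are natural, and all constants in $O(\cdot)$ are absolute. A \emph{bundle} is a set of exactly $q$ items, and a \emph{balanced allocation} $\mathcal A=(A_1,\dots,A_n)$ is a partition of $\M$ into bundles.

For a valuation $v$ and a permutation $\pi$ of $\M$, let $v^\pi(S)=v(\pi^{-1}(S))$. The valuations $v_1,\dots,v_n:2^\M\to\mathbb R$ are arbitrary, and $\pi_1,\dots,\pi_n$ are independent and uniform. Agent $i$ is \emph{envious} if $v_i^{\pi_i}(A_j)>v_i^{\pi_i}(A_i)$ for some $j$. An allocation is EF if no agent is envious.

The \emph{density} of a family $\F\subseteq\binom Vk$ is $\mu(\F)=|\F|/\binom{|V|}k$. Its \emph{density in} $W\subseteq V$ is the fraction of the $k$-subsets of $W$ that belong to $\F$. For $|T|\le k$, the \emph{link} of $T$ is
\[
\F(T)=\{S\setminus T: T\subseteq S\in\F\}\subseteq\tbinom{V\setminus T}{k-|T|}.
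\]
We call $\F$ \emph{$\tau$-homogeneous} if $\mu(\F(T))\le\tau^{|T|}\mu(\F)$ for all such $T$.

\begin{definition}[Risk]
The \emph{risk} of a bundle $S$ under $v$ is $\risk(S)=(n-1)\Pr[v(T)>v(S)]$, where $T$ is a uniformly random bundle disjoint from $S$. The bundle is \emph{safe} if $\risk(S)\le1/m$, and \emph{acceptable} if $\risk(S)\le3/n$.
\end{definition}

\begin{definition}[Indispensable item]
An item $a$ is \emph{indispensable} for $v$ if fewer than $m^{-60}\binom mq$ acceptable bundles avoid $a$.
\end{definition}

Note that $a$ is indispensable for $v$ if and only if $\pi(a)$ is indispensable for $v^\pi$.

\section{Indispensable Items}\label{sec:indisp}

This section concerns a single valuation. We need the following expansion property of the Kneser graph.

\begin{lemma}[{\cite[Lemma 3.1]{Man26}}]\label{lem:kneser}
Let $m\ge3q$, and let $\mathcal T\subseteq\binom\M q$ have density $\alpha\in(0,1)$. For a uniformly random pair $(S,T)$ of disjoint bundles, $\Pr[S\in\mathcal T\text{ and }T\in\mathcal T]\le5\alpha^{19/18}$.
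\end{lemma}

\begin{lemma}\label{lem:unique}
For every valuation, the safe bundles have density at least $m^{-54}/2$, and at most one item is indispensable.
\end{lemma}

\begin{proof}
If $n=2$, at least half of the bundles have risk $0$. Moreover, every bundle is acceptable, so no item is indispensable.

Let $n\ge3$, and let $\mathcal X$ be a family of bundles of density at least $1/2$. Let $\mathcal T$ consist of the $\lceil m^{-54}\binom mq\rceil$ most valuable members of $\mathcal X$, with ties broken arbitrarily. Since $\binom mq\ge2^q\ge m^{54}$, the density of $\mathcal T$ lies in $[m^{-54},2m^{-54}]$. Lemma~\ref{lem:kneser} gives $\Pr[T\in\mathcal T\mid S\in\mathcal T]\le6m^{-3}$. By Markov's inequality, at least half of the $S\in\mathcal T$ satisfy $\Pr[T\in\mathcal T\mid S]\le12m^{-3}$. A bundle strictly better than such an $S$ lies in $\mathcal T$ or outside $\mathcal X$, so
\begin{equation}\label{eq:risk}
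\risk(S)\le\frac1m+(n-1)\Pr[T\notin\mathcal X\mid S].
\end{equation}
Taking $\mathcal X=\binom\M q$ proves the first statement.

For the second, fix items $a\ne b$, and let $\mathcal X$ consist of the bundles that do not contain both. Then $\Pr[T\notin\mathcal X\mid S]\le(n-1)^{-2}$, and the right side of \eqref{eq:risk} is at most $3/n$. We obtain a family of acceptable bundles, of density at least $m^{-54}/2$, each of which avoids $a$ or $b$. Since $m^{-54}/4\ge m^{-60}$, the two items cannot both be indispensable.
\end{proof}

Uniqueness makes it easy to find valuations without an indispensable item. A \emph{symmetry} of $v$ is a permutation $\sigma$ with $v^\sigma=v$, and two items are \emph{interchangeable} if their transposition is a symmetry. Of order-consistency \cite{BHPV} we use only the following property: the items are ranked, and replacing an item of a set by a higher-ranked item outside it never lowers the value.

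\begin{proposition}\label{prop:none}
A valuation $v$ has no indispensable item in each of the following cases.
\begin{enumerate}
\item[(i)] No item is fixed by all symmetries of $v$. For example, every item is interchangeable with some other item.
\item[(ii)] $v$ is order-consistent, and its two highest-ranked items are interchangeable.
\item[(iii)] $v$ is additive, with item values $x_1\ge\dots\ge x_m$ of any sign, and $x_\ell-x_{\lfloor m/2\rfloor}\ge2(x_1-x_\ell)$ for $\ell=\lceil100\log m\rceil$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) An indispensable item is unique, so every symmetry fixes it.

(ii) Call the top two items $1$ and $2$. Let $a\ne1$, and let $\sigma$ exchange $1$ and $a$. If $a\in S$ and $1\notin S$, then $v(\sigma S)\ge v(S)$, while $v(\sigma T)\le v(T)$ for every $T$ disjoint from $S$. Hence $\risk(\sigma S)\le\risk(S)$. So $\sigma$ maps the acceptable bundles avoiding $1$ injectively to acceptable bundles avoiding $a$. Therefore, if any item is indispensable, so is item $1$, and by symmetry so is item $2$. This contradicts Lemma~\ref{lem:unique}.

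(iii) Call the first $\ell$ items \emph{high}, and the items after position $\lfloor m/2\rfloor$ \emph{low}; note that $\ell\le q\le m/2$. The bundles that miss at most one high item have density at most $\ell2^{1-\ell}\le m^{-68}$. Those that contain at most one low item have density at most $q2^{1-q}\le m^{-68}$. The safe bundles of neither kind therefore have density at least $m^{-55}$.

Fix an item $a$ and such a bundle $S$. If $a\notin S$, keep $S$. Otherwise, choose distinct high items $h,h'\notin S$ and a low item $y\in S\setminus\{a\}$. Let $\sigma$ exchange $a$ with $h$ and $y$ with $h'$, and put $\Delta=x_1-x_\ell$. Then $v(\sigma S)\ge v(S)-\Delta+2\Delta$, while $v(\sigma T)\le v(T)+\Delta$ for every $T$ disjoint from $S$. So $\sigma S$ is safe and avoids $a$. Each bundle arises from at most $m^3+1$ choices of $S$, so the safe bundles avoiding $a$ have density at least $m^{-59}$.
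\end{proof}

\section{Arbitrary Valuations}\label{sec:main}

We now state our main result. Recall that $\eps=n\log^{14}m/m$.

\begin{theorem}\label{thm:main}
Let $n\ge2$ divide $m$, with $m/n\ge100\log m$. Let $v_1,\dots,v_n$ be arbitrary valuations, exactly $t$ of which have an indispensable item, and rename the items independently and uniformly for each agent.
\begin{enumerate}
\item[(a)] With probability $1-O(\eps)$, either two agents have the same indispensable item or a balanced EF allocation exists. In particular, a balanced EF allocation exists with probability at least $\prod_{j=0}^{t-1}(1-j/m)-O(\eps)$.
\item[(b)] For every $z>0$, with probability at least $1-\frac{t^2}{zm}-O(\eps)$, some balanced allocation has fewer than $z$ envious agents.
\end{enumerate}
\end{theorem}

Taking $z=n/\sqrt q$ in (b) gives the statement about $o(n)$ envious agents. To see that (a) is tight, call an item \emph{dominant} if every set containing it is strictly better than every set that does not. A bundle avoiding a dominant item has risk at least $1$, so for $n\ge4$ the item is indispensable. Two agents with the same dominant item cannot both be free of envy. Hence, if all indispensable items are dominant, the probability that an EF allocation exists equals $\prod_{j<t}(1-j/m)$ up to $O(\eps)$. We do not claim that a shared indispensable item rules out EF in general.

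We first describe the allocation procedure and reduce the theorem to five lemmas, which are proved in the subsections that follow. Set
\[
K=\lceil60\log m\rceil,\qquad \kappa=5K^2,\qquad R=12800K^3,\qquad \theta=\kappa^2/q.
\]
We may assume $q\ge K^{14}$, since otherwise $\eps\in\Omega(1)$. In particular, $\theta\le1/4$.

\begin{definition}[Plan]
A \emph{plan on} $P\subseteq\M$ is a pair $(C,\F)$. Here $C\subseteq P$ is a \emph{core} of at most $2K$ items, and $\F\subseteq\binom{\M\setminus P}{q-|C|}$ is $4$-homogeneous with density at least $e^{-K}/2$. The plan is \emph{safe} (\emph{acceptable}) if $C\cup S$ is safe (acceptable) for every $S\in\F$. The \emph{trivial} plan on $P$ is $\big(\emptyset,\binom{\M\setminus P}q\big)$.
\end{definition}

\begin{lemma}[Shortlists exist]\label{lem:plans}
Let $n>R$. For every valuation there are sets $C_0\subseteq P$, with $|P|\le\kappa$, such that:
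\begin{enumerate}
\item[(i)] there is a safe plan on $C_0$ and a safe plan on $P$, both with core $C_0$;
\item[(ii)] $P$ contains the indispensable item, if there is one;
\item[(iii)] for every $a\in P$ that is not indispensable, some acceptable plan on $P$ has a core avoiding $a$.
\end{enumerate}
\end{lemma}

If $n>R$, call agents $1,\dots,n-R$ \emph{early} and the others \emph{late}. Apply Lemma~\ref{lem:plans} to each $v_i$ before renaming, and fix the resulting plans. The \emph{shortlist} $\widehat P_i$ is the set $P$ if $i$ is early, and the set $C_0$ if $i$ is late. Agent $i$ uses only plans on $\widehat P_i$.

If $n\le R$, all agents are late and have empty shortlists. In this case an agent's safe plan consists of the empty core and the family of all her safe bundles. This family has density at least $e^{-K}$, and we will not need it to be homogeneous. In both cases, $\late$ denotes the set of late agents.

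Let $P_i=\pi_i(\widehat P_i)$, and let $\Pi$ be the list of the restrictions $\pi_i|_{\widehat P_i}$. The \emph{pattern} records which equalities $\pi_i(a)=\pi_j(b)$ hold, for $a\in\widehat P_i$ and $b\in\widehat P_j$. Let $H$ be the bipartite graph that joins each agent $i$ to the items of $P_i$. The pattern is \emph{good} if $H$ is a forest, each $P_i$ meets at most $K$ other shortlists, and the shortlists of late agents meet no others.

Write $a_i$ for the renamed indispensable item of agent $i$, if she has one. A \emph{conflict} is a pair $\{i,j\}$ of early agents joined by a path in $H$ whose first edge is $ia_i$ and whose last edge is $a_jj$. Let $Z$ be the number of conflicts.

\begin{lemma}[Overlaps are sparse]\label{lem:sparse}
The pattern is good with probability $1-O(K^7/q)$, and $\E[Z]\le t^2/m$. The probability that $Z>0$ while all the items $a_i$ are distinct is $O(K^5/q)$.
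\end{lemma}

\begin{lemma}[Compatible plans]\label{lem:orient}
For every good pattern, one can select a plan for each agent, as a function of the pattern only, so that the renamed plans $(C_i,\F_i)$ satisfy the following.
\begin{enumerate}
\item[(i)] The cores are disjoint, and each $P_i$ contains at most one item of $\bigcup_{j\ne i}C_j$.
\item[(ii)] Every agent whose shortlist meets no other has a safe plan.
\item[(iii)] All but at most $Z$ agents have an acceptable plan.
\end{enumerate}
\end{lemma}

When the pattern is good, we run the following procedure, which always returns a balanced allocation $\mathcal A$.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
\textbf{Algorithm 1: Shortlist and Complete}\smallskip

\textbf{Phase 1: Cores.} Select plans by Lemma~\ref{lem:orient}, and give $C_i$ to each agent $i$. Put $k_i=q-|C_i|$ and $\mu_i=\mu(\F_i)$.\smallskip

\textbf{Phase 2: Early agents.} For each early agent $i$ in turn, let $W_i$ be the set of unallocated items. Give her a uniformly random member of $\F_i$ contained in $W_i\setminus P_i$. If there is none, give her a uniformly random $k_i$-subset of $W_i\setminus P_i$.\smallskip

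\textbf{Phase 3: Late agents.} Let $W$ be the set of unallocated items. For $J\subseteq\late$, let $\Omega_J$ be the set of partitions $(S_i)_{i\in\late}$ of $W$ with $|S_i|=k_i$ for all $i$ and $S_j\in\F_j$ for all $j\in J$. Allocate $W$ by a uniformly random element of $\Omega_\late$, or of $\Omega_\emptyset$ if $\Omega_\late$ is empty.
\end{minipage}}
\end{center}

An early agent $i$ is \emph{served} if $\F_i$ has density at least $\mu_i/2$ in $W_i\setminus P_i$. A late agent $i$ is \emph{served} if $|\Omega_\late|\ge\frac{\mu_i}4|\Omega_{\late\setminus\{i\}}|>0$.

\begin{lemma}[All agents are served]\label{lem:served}
Conditioned on any $\Pi$ with a good pattern, all agents are served with probability $1-O(K^{14}/q)$.
\end{lemma}

\begin{lemma}[Served agents rarely envy]\label{lem:envy}
Condition on a good pattern, and suppose that every bundle $C_i\cup S$ with $S\in\F_i$ has risk at most $\eta$ for agent $i$. Then the probability that $i$ is both served and envious is $O(\eta)$.
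\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A given shortlist meets another with probability at most $n\kappa^2/m=\theta$. Consider the event that the pattern is good and agent $i$ has an acceptable plan, is served, and is envious. By Lemmas~\ref{lem:orient}(ii) and~\ref{lem:envy}, it has probability $O(1/m+\theta/n)$. Summing over $i$ gives $O(\theta)$.

Together with Lemmas~\ref{lem:sparse}, \ref{lem:orient}(iii) and~\ref{lem:served}, this shows that, with probability $1-O(K^{14}/q)=1-O(\eps)$, some balanced allocation has at most $Z$ envious agents. Part (a) now follows from the last statement of Lemma~\ref{lem:sparse}, and from the fact that the $a_i$ are independent and uniform. Part (b) follows from Markov's inequality applied to $Z$.
\end{proof}

\subsection{Shortlists exist: The proof of Lemma~\ref{lem:plans}}

Let $\G$ be any family of bundles of density at least $e^{-K}$. Choose a set $C$ of at most $q$ items that maximizes $2^{-|C|}\mu(\G(C))$, and call it the core of $\G$. Comparing with the empty set gives $1\ge\mu(\G(C))\ge2^{|C|}e^{-K}$, so $|C|\le2K$. Comparing with supersets of $C$ shows that $\G(C)$ is $2$-homogeneous.

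We claim that $\G$ yields a plan with core $C$ on every $P\supseteq C$ with $|P|\le\kappa$. Let $\F\subseteq\binom{\M\setminus P}{q-|C|}$ consist of the members of $\G(C)$ that avoid $P$. By homogeneity, each item lies in at most a fraction $2\frac{q-|C|}{m-|C|}\le\frac2n$ of the members of $\G(C)$. Since $n>R\ge8\kappa$, we get $\mu(\F)\ge\frac34\mu(\G(C))\ge e^{-K}/2$.

Now let $T\subseteq\M\setminus P$ with $1\le|T|\le q-|C|$. Among the bundles containing $C\cup T$, a fraction at least $1-\kappa/n\ge7/8$ avoid $P\setminus C$. Hence
\[
\mu(\F(T))\le\tfrac87\,\mu(\G(C\cup T))\le\tfrac87\cdot2^{|T|}\cdot\tfrac43\,\mu(\F)\le4^{|T|}\mu(\F),
\]
which proves the claim.

By Lemma~\ref{lem:unique}, we may take $C_0$ to be the core of the family of safe bundles. For each $a\in C_0$ that is not indispensable, the acceptable bundles avoiding $a$ have density at least $m^{-60}\ge e^{-K}$. Let $C^a$ be the core of this family, and note that $a\notin C^a$. Let $P$ be the union of $C_0$, the sets $C^a$, and the indispensable item if there is one. Then $|P|\le2K+4K^2+1\le\kappa$. The claim gives (i), and it gives (iii) for $a\in C_0$. For $a\notin C_0$, the safe plan on $P$ satisfies (iii). \qed

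\subsection{Resolving overlaps: The proofs of Lemmas~\ref{lem:sparse} and~\ref{lem:orient}}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
The $P_i$ are independent uniform sets of fixed sizes at most $\kappa$. Each contains two given items with probability at most $\kappa^2/m^2$, and meets a given set of at most $\kappa$ items with probability at most $\kappa^2/m$.

The expected number of cycles through $\ell\ge2$ agents is thus at most $n^\ell m^\ell(\kappa^2/m^2)^\ell=\theta^\ell$. Some shortlist meets more than $K$ others with probability at most $n\theta^K\le1/m$. Some late shortlist meets another with probability at most $R\theta$. These bounds sum to $O(K^7/q)$.

Fix two early agents $i,j$ with indispensable items. A path that makes them a conflict has $\ell\ge0$ intermediate agents and $\ell+1$ items. The expected number of such paths is at most
\[
n^\ell m^{\ell+1}\cdot\frac1{m^2}\cdot\Big(\frac{\kappa^2}{m^2}\Big)^\ell=\frac{\theta^\ell}m.
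\]
With $\lambda=\binom t2/m$, we get $\E[Z]\le\lambda/(1-\theta)\le t^2/m$. If the $a_i$ are distinct, only paths with $\ell\ge1$ can occur, and their expected number is at most $2\theta\lambda$. Also, the $a_i$ are distinct with probability at most $e^{-\lambda}$. So the last event in the lemma has probability at most $\min(2\theta\lambda,e^{-\lambda})\le2\theta\log m+1/m=O(K^5/q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:orient}]
Mark one agent in each conflict. Call an early agent \emph{protected} if she has an indispensable item and is not marked.

Consider a tree of $H$. For each protected agent $i$ in it, let $H_i$ be the subtree that contains $i$ after the edge $ia_i$ is deleted. Any two such subtrees intersect. Indeed, if $j\notin H_i$ and $i\notin H_j$, the path from $i$ to $j$ uses both deleted edges, and $\{i,j\}$ is a conflict. Pairwise intersecting subtrees of a tree have a common vertex. If this vertex is an item, it differs from $a_i$ for every protected $i$, because $a_i\notin H_i$; so its neighbors also lie in all the $H_i$. We may therefore root the tree at an agent who lies in all the $H_i$ (at any agent, if none is protected). Then $a_i$ is a child of $i$ for every protected $i$.

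Give each root her safe plan. Every other agent is early and has a parent item $a$. If $a$ is not her indispensable item, give her an acceptable plan whose core avoids $a$. Otherwise she is marked, and we give her the trivial plan. This proves (iii). It also proves (ii), since an agent whose shortlist meets no other is a root.

Each core consists of children of its agent, so the cores are disjoint. An item of $P_i$ in another agent's core must be the parent of $i$, which proves (i). All these choices can be made by a fixed rule that sees only the pattern.
\end{proof}

\subsection{All agents are served: The proof of Lemma~\ref{lem:served}}

We use two facts about set families, which are proved in Appendix~\ref{app}.

\begin{claim}[Sampling]\label{cl:sample}
Let $|V|\le m$ and $k>K$, and let $\F\subseteq\binom Vk$ be $4$-homogeneous with density $\mu\ge e^{-K}/2$. Let $3200K^3k\le w\le|V|$. With probability at least $1-m^{-2}$, the family $\F$ has density at least $\mu/2$ in a uniformly random $w$-subset of $V$.
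\end{claim}

\begin{claim}[Mixing]\label{cl:mix}
Let $1\le k\le N/2$, and let $L\ge\log N$ be an integer. Let $f,g:\binom{[N]}k\to[0,e^L]$ have mean $1$. For a uniformly random permutation $\pi$ of $[N]$,
\[
\Pr_\pi\Big[\E_S\big[f(S)g(\pi^{-1}(S))\big]<\tfrac12\Big]=O\Big(\frac{L^2N}{k^2}\Big).
\]
\end{claim}

Given $\Pi$, the maps $\pi_i:\M\setminus\widehat P_i\to\M\setminus P_i$ are independent uniform bijections. Also, $q/2\le k_i\le q$ for all $i$. For a late agent $i$, write $W_i=W$, and note that $W\cap P_i=\emptyset$ because $P_i=C_i$.

Suppose $n>R$. Then $|W_i\setminus P_i|\ge Rq/2-\kappa\ge3200K^3k_i$ for every agent $i$. Given $\Pi$, the set $W_i$ is independent of $\pi_i$. So, given $W_i$ as well, $\pi_i^{-1}(W_i\setminus P_i)$ is a uniform subset of $\M\setminus\widehat P_i$ of its size. By Claim~\ref{cl:sample}, with probability at least $1-n/m^2$, every $\F_i$ has density $\nu_i\ge\mu_i/2$ in $W_i\setminus P_i$. In that case all early agents are served. If $n\le R$, then $W=\M$ and $\nu_i=\mu_i$ holds trivially.

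Now condition also on $W$ and on the sets $\pi_i^{-1}(W)$ for $i\in\late$, and suppose that $\nu_i\ge\mu_i/2$ for these agents. The bijections $\pi_i:\pi_i^{-1}(W)\to W$ are still independent and uniform. Put $L=R(K+3)$. For $J\subseteq\late$ and $i\in\late\setminus J$, let $\mathcal E(J,i)$ be the event that
\[
|\Omega_J|\ge e^{-L}|\Omega_\emptyset|\qquad\text{and}\qquad|\Omega_{J\cup\{i\}}|<\frac{\mu_i}4|\Omega_J|.
\]

To bound its probability, fix $(\pi_j)_{j\in J}$ so that the first inequality holds. Let $f$ be the probability density of the part $S_i$ of a uniform element of $\Omega_J$, relative to the uniform distribution on $\binom W{k_i}$. Since $S_i$ is uniform under $\Omega_\emptyset$, we have $f\le e^L$. Let $g=\one_{\F_i}/\nu_i\le e^L$, and observe that $|\Omega_{J\cup\{i\}}|/|\Omega_J|=\nu_i\E[fg]$. Since $2k_i\le|W|\le Rq$, Claim~\ref{cl:mix} gives
\[
\Pr[\mathcal E(J,i)]=O(L^2R/q)=O(K^{11}/q).
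\]

For each late $i$, apply this bound to $J=\{j\in\late:j<i\}$ and to $J=\late\setminus\{i\}$. With probability $1-O(K^{14}/q)$, none of these at most $2R$ events occurs. Since $\mu_i/4\ge e^{-K-3}$, the absence of the events of the first kind gives $|\Omega_\late|\ge e^{-L}|\Omega_\emptyset|$ by induction. Each $\Omega_{\late\setminus\{i\}}$ contains $\Omega_\late$, so the absence of the events of the second kind shows that every late agent is served. \qed

\subsection{Served agents rarely envy: The proof of Lemma~\ref{lem:envy}}

We compare Algorithm 1 with a process that ignores the families $\F_j$. Fix $\Pi$ with a good pattern. Let $Q_\Pi$ be the distribution of the output when the cores are kept, but each $\F_j$ is replaced by $\binom{\M\setminus P_j}{k_j}$.

\begin{claim}\label{cl:dom}
For every agent $i$ and every balanced allocation $\mathcal B$,
\[
\Pr[i\text{ is served and }\mathcal A=\mathcal B\mid\Pi,\pi_i]\le\frac4{\mu_i}\,\one[B_i\setminus C_i\in\F_i]\;Q_\Pi(\mathcal B).
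\]
\end{claim}

\begin{proof}
Consider an early agent $j\ne i$. Given $\Pi$, $\pi_i$ and the earlier picks, the distribution of $\F_j$ is invariant under permutations of $W_j\setminus P_j$. So her pick is a uniform $k_j$-subset of this set, exactly as under $Q_\Pi$.

Suppose $i$ is early. By the same symmetry, the outcome of Phase 3 is uniform on $\Omega_\emptyset$ given the earlier picks. If $i$ is served, her own pick lies in $\F_i$, and takes each value with at most $2/\mu_i$ times its probability under $Q_\Pi$. Multiplying the conditional probabilities proves the claim.

Suppose $i$ is late. Given $W$ and all renamings of late agents, the probability that $i$ is served and Phase 3 returns $\mathbf S=(S_j)_{j\in\late}$ is at most
\[
\frac4{\mu_i}\,\one[S_i\in\F_i]\cdot\frac{\one[\mathbf S\in\Omega_{\late\setminus\{i\}}]}{|\Omega_{\late\setminus\{i\}}|},
\]
where $0/0=0$. Average the last fraction over the renamings of the other late agents. By invariance under permutations of $W$, the result does not depend on $\mathbf S$. Its sum over $\mathbf S$ is at most $1$, so it is at most $1/|\Omega_\emptyset|$, as required.
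\end{proof}

The items of $P_i\setminus C_i$ are not treated symmetrically with the other items. The next claim shows that they are nevertheless well dispersed.

\begin{claim}\label{cl:spread}
For every $U\subseteq P_i\setminus C_i$, we have $\sum_{j\ne i}Q_\Pi[U\subseteq A_j]=O(n^{1-|U|})$.
\end{claim}

\begin{proof}
Let $u=|U|\le\kappa$. The case $u=0$ is trivial, so we may assume $n>R$. First suppose that $U$ meets no core. We show that $Q_\Pi[U\subseteq A_j]=O(n^{-u})$ for each $j$.

The sizes $w_h=|W_h|$ are determined by $\Pi$, and $w_h\ge Rq/2$. An early agent $h$ picks $k_h$ items uniformly from a set of at most $w_h$ items. If $U\subseteq W_h$, this set contains $U\setminus P_h$, so she avoids $U$ with probability at most $(1-k_h/w_h)^{u-|U\cap P_h|}$. Here $1-k_h/w_h=w_{h+1}/w_h\ge1-2/R$.

In a good pattern, $P_i$ meets at most $K$ other shortlists, each in a single item. Hence $\sum_h|U\cap P_h|\le\kappa+K\le R$. Multiplying over the early agents before $j$ gives
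\[
Q_\Pi[U\subseteq W_j]\le(1-2/R)^{-R}(w_j/w_1)^u=O\big((w_j/w_1)^u\big).
\]
Given $U\subseteq W_j$, agent $j$ receives all of $U$ with probability at most $(q/(w_j-\kappa))^u$. Finally, $w_1\ge m(1-\kappa/q)$ and $w_j-\kappa\ge w_j(1-\kappa/q)$, while $(1-\kappa/q)^u\ge1-\theta\ge3/4$. The product of the two probabilities is therefore $O((q/m)^u)=O(n^{-u})$.

If $U$ meets a core, then by Lemma~\ref{lem:orient}(i) exactly one item $a\in U$ lies in a core, say in $C_j$. Only this $j$ contributes to the sum. The bound above, applied to $U\setminus\{a\}$, shows that its contribution is $O(n^{1-u})$.
\end{proof}

We can now prove the lemma. Condition on the pattern and on $\pi_i$. This fixes $P_i$, $C_i$ and $\F_i$. Let $Q$ be the conditional average of $Q_\Pi$. Claims~\ref{cl:dom} and~\ref{cl:spread} remain true after this averaging.

Let $\sigma$ be a permutation of $\M$ that fixes $P_i$ pointwise. Replacing $\pi_j$ by $\sigma\pi_j$ for all $j\ne i$ preserves the pattern and the conditional distribution, and replaces $Q_\Pi$ by its image under $\sigma$. So $Q$ is invariant under every such $\sigma$. Moreover, $A_i\cap P_i=C_i$ always. Hence, under $Q$ and given $A_j\cap P_i=U$, the sets $A_i\setminus P_i$ and $A_j\setminus P_i$ form a uniform pair of disjoint subsets of $\M\setminus P_i$, of sizes $k_i$ and $q-|U|$.

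For $S\in\F_i$, let $T$ be a uniform bundle disjoint from $C_i\cup S$. For $U\subseteq P_i\setminus C_i$, define
\[
\beta(S,U)=\Pr\big[v_i^{\pi_i}(T)>v_i^{\pi_i}(C_i\cup S)\ \big|\ T\cap P_i=U\big].
\]
The preceding paragraph and the two claims give
\begin{equation}\label{eq:envy}
\begin{aligned}
\Pr[i\text{ is served and envious}]
&\le4\sum_{j\ne i}\sum_UQ[A_j\cap P_i=U]\E_{S\in\F_i}\beta(S,U)\\
&\le O(n)\E_{S\in\F_i}\sum_Un^{-|U|}\beta(S,U).
\end{aligned}
\end{equation}

On the other hand, $\Pr[T\cap P_i=U]\ge n^{-|U|}/4$. This is trivial if $P_i=C_i$. Otherwise $n>R$, and $\Pr[U\subseteq T]\ge((q-\kappa)/m)^{|U|}\ge n^{-|U|}/2$. Given $U\subseteq T$, some other item of $P_i$ lies in $T$ with probability at most $\kappa/(n-1)\le1/2$. Consequently,
\[
\sum_Un^{-|U|}\beta(S,U)\le\frac{4\risk(C_i\cup S)}{n-1}\le\frac{4\eta}{n-1},
\]
and \eqref{eq:envy} is $O(\eta)$. \qed

\section{Conclusion}

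When $n\mid m$ and $m\in\omega(n\log^{14}n)$, the quadratic threshold of the random renaming model is explained by at most one item per agent. Unless two of these items coincide, envy-freeness fails only with vanishing probability, whatever the valuations are.

Several questions remain. We have not optimized the exponent $14$, and we do not know whether $m\in\omega(n)$ suffices when no item is indispensable. Phase 3 of our procedure samples from a set of partitions whose density may be quasi-polynomially small, and it would be interesting to have a polynomial-time algorithm in the nearly linear range. Finally, one would like to know when a collision of indispensable items that are not dominant can be repaired, possibly by an unbalanced allocation.

\appendix
\section{Omitted proofs}\label{app}

\subsection{Sampling: The proof of Claim~\ref{cl:sample}}

We use Freedman's inequality \cite{Fre75}. Suppose that a martingale has increments of absolute value at most $b$, and that its conditional variances always sum to at most $\sigma^2$. Then it ever moves by $y$ or more from its initial value with probability at most $2\exp\big(-y^2/(2\sigma^2+2by/3)\big)$.

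Delete uniformly random elements of $V$ one at a time, and let $V_s$ be the set that remains when $s$ elements are left, for $s=|V|,\dots,w$. For $T\subseteq V_s$ with $|T|\le k$, let $x_s(T)$ be the fraction of the $k$-sets $S$ with $T\subseteq S\subseteq V_s$ that lie in $\F$. Put $B_T=2\cdot4^{|T|}\mu\ge e^{-K}$. Call $s$ \emph{regular} if $x_s(T)\le B_T$ for all such $T$. Initially $x_{|V|}(T)\le B_T/2$, by homogeneity. If $|T|\ge K$, then $B_T\ge1$, so only sets with $|T|<K$ can violate regularity.

Fix $T$ with $|T|<K$, and write $B=B_T$. Let $Y(T)$ be the process that follows $x_s(T)$ until it is frozen. It is frozen upon reaching the first irregular $s$, or just before an element of $T$ is deleted, whichever comes first. Consider a step from a regular $s$ at which $Y(T)$ is not yet frozen. Write
\[
x=x_s(T),\qquad x_a=x_s(T\cup\{a\})\quad(a\in V_s\setminus T),\qquad p=\frac{k-|T|}{s-|T|}\le\frac ks\le\frac12.
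\]
Then $x\le B$, $x_a\le4B$, and the $x_a$ have average $x$. If $a\notin T$ is deleted, then $x=px_a+(1-p)x_{s-1}(T)$, so the increment is $\frac p{1-p}(x-x_a)$. Thus $Y(T)$ is a martingale with increments of absolute value at most $8Bk/w$.

To bound the variance we may assume $x>0$, since otherwise all $x_a$ vanish. Let $N=s-|T|$. A uniform $S\in\F$ with $T\subseteq S\subseteq V_s$ contains $a$ with probability $p_a=px_a/x$, and $\sum_ap_a=pN$. Let $\mathsf h$ be the binary entropy and $D(\cdot\|\cdot)$ the binary relative entropy. Subadditivity of entropy gives
\[
\log\Big(x\binom N{pN}\Big)\le\sum_a\mathsf h(p_a)=N\mathsf h(p)-\sum_aD(p_a\|p).
\]
Since $\binom N{pN}\ge e^{N\mathsf h(p)}/(N+1)$, it follows that $\sum_aD(p_a\|p)\le\log(1/x)+K$. Moreover,
\[
D(p_a\|p)\ge\frac{(p_a-p)^2}{2\max(p_a,p)}\ge\frac{p(x_a-x)^2}{8Bx}.
\]
We also have $x\log(1/x)=x\log(B/x)+x\log(1/B)\le B+BK$. Combining these bounds,
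\[
p\sum_a(x_a-x)^2\le8Bx\big(\log(1/x)+K\big)\le24KB^2.
\]
The conditional variance of the step is therefore at most $\frac1s\cdot4p^2\sum_a(x_a-x)^2\le96KB^2k/s^2$. The sum over $s>w$ is at most $96KB^2k/w$.

By Freedman's inequality, $Y(T)$ moves by $B/4$ or more with probability at most $2\exp(-w/(3200Kk))\le2e^{-K^2}$. There are at most $m^K\le e^{K^2/60}$ sets $T$ with $|T|<K$. So, with probability at least $1-m^{-2}$, no $Y(T)$ moves that far.

In that case every $s$ is regular, because at the first irregular $s$ some $Y(T)$ would have risen from at most $B_T/2$ to more than $B_T$. Hence $Y(\emptyset)$ is never frozen, and $x_w(\emptyset)\ge\mu-B_\emptyset/4=\mu/2$. \qed

\subsection{Mixing: The proof of Claim~\ref{cl:mix}}

Inner products and norms refer to the uniform distribution on $\binom{[N]}k$. Write $g^\pi(S)=g(\pi^{-1}(S))$ and $\xi_a(S)=\one[a\in S]$. We use two standard facts.

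First, the real functions on $\binom{[N]}k$ split orthogonally into pairwise non-isomorphic, absolutely irreducible representations $E_0,\dots,E_k$ of the symmetric group \cite{Dia88,Fil16}. The space $E_0$ consists of the constants. The space $E_d$ contains $\chi_d=\prod_{j\le d}(\xi_{2j-1}-\xi_{2j})$, and has dimension
\[
D_d=\binom Nd\frac{N-2d+1}{N-d+1}.
\]
If $f_d$ denotes the projection of $f$ to $E_d$, then Schur orthogonality gives, for all real functions $f$ and $g$,
\begin{equation}\label{eq:schur}
\E_\pi\langle f,g^\pi\rangle^2=\sum_{d=0}^k\frac{\|f_d\|_2^2\,\|g_d\|_2^2}{D_d}.
\end{equation}
Second, by Bonami's inequality \cite[Chapter 9]{OD14}, a polynomial $\phi$ of degree at most $d$ in independent uniform signs satisfies $\|\phi\|_s\le(s-1)^{d/2}\|\phi\|_2$ for all $s\ge2$.

Put $r=N/k$, so that the desired bound is $O(L^2r^2/N)$. We may assume $N\ge10^5L^2r^2$, which implies $L\le k/2$. We first show that
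\begin{equation}\label{eq:level}
\|f_d\|_2^2\le(120Lr/d)^d\qquad\text{for }1\le d\le L.
\end{equation}

Fix a permutation $\pi$, and let $\zeta_j=\xi_{\pi(2j-1)}-\xi_{\pi(2j)}$ for $j\le\lfloor N/2\rfloor$. For each $d$-set $J$ of such indices, put $\zeta_J=\prod_{j\in J}\zeta_j$ and $c_J=\langle f,\zeta_J\rangle$. Let $\phi=\sum_Jc_J\zeta_J$. Condition on the number of elements of $S$ in each pair $\{\pi(2j-1),\pi(2j)\}$. Then some of the $\zeta_j$ vanish, and the others are independent uniform signs. Applying Bonami's inequality conditionally, with $s=1+L/d$, gives $\|\phi\|_s\le(L/d)^{d/2}(\sum_Jc_J^2)^{1/2}$.

Since $f$ has mean $1$ and $0\le f\le e^L$, we have $\|f\|_{s/(s-1)}\le e^{L/s}\le e^d$. H\"older's inequality applied to $\sum_Jc_J^2=\langle f,\phi\rangle$ now yields $\sum_Jc_J^2\le(e^2L/d)^d$. Averaging over $\pi$, and using \eqref{eq:schur} with $\chi_d$ in place of $g$, we obtain
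\[
\binom{\lfloor N/2\rfloor}d\frac{\|f_d\|_2^2\,\|\chi_d\|_2^2}{D_d}\le\Big(\frac{e^2L}d\Big)^d.
\]
Because $d\le k/2\le N/4$, we have $D_d\le\binom Nd\le4^d\binom{\lfloor N/2\rfloor}d$, and
\[
\|\chi_d\|_2^2=\prod_{j=0}^{d-1}\frac{2(k-j)(N-k-j)}{(N-2j)(N-2j-1)}\ge(4r)^{-d}.
\]
As $16e^2<120$, this proves \eqref{eq:level}. The same bound holds for $g$.

The random variable $\langle f,g^\pi\rangle$ has mean $1$, and its variance is the sum of the terms with $d\ge1$ in \eqref{eq:schur}. For $d\le L$ we have $D_d\ge\frac12(N/d)^d$, so these terms contribute at most
\[
2\sum_{d\ge1}\Big(\frac{120^2L^2r^2}N\Big)^d=O\Big(\frac{L^2r^2}N\Big).
\]
For $L<d\le k$ we have $D_d\ge\binom NL/N\ge e^{4L}/N\ge e^{2L}N$. Since $\|f\|_2^2\|g\|_2^2\le e^{2L}$, these terms contribute at most $1/N$ in total. Chebyshev's inequality completes the proof. \qed

\end{document}
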